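\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\ox}{\overline{x}_0}
\newcommand{\ow}{\overline{w}}
\newcommand{\oD}{\overline{D}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{On robust exponential stability of full information estimation for unstabilizable Lipschitz systems: a shadowing perspective}
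\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the globally Lipschitz discrete-time models for which undiscounted least-squares full information estimation, the nonlinear counterpart of the time-varying Kalman filter, is robustly globally exponentially stable. Robustness is required against measurement errors and unmodeled state disturbances, uniformly over nominal inputs, and the prior may be singular. The necessary and sufficient conditions are exponential detectability and a shadowing property that is strictly weaker than exponential stabilizability. For exponentially detectable models that are either time invariant with bounded, uniformly continuous derivatives or linear with bounded time-varying matrices, robustness to small disturbances is equivalent to a Hautus-type test on the linearizations. For an exponentially detectable diffeomorphism of a compact connected manifold, modeled without process noise, the estimator is exponentially stable exactly when the map is structurally stable. It is robustly globally exponentially stable exactly when the map is transitive Anosov.
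\end{abstract}

\section{Introduction, Motivation, and Literature Review}

Full information estimation fits a model trajectory to all past data by least squares and reports its final state. For linear models it is the Kalman filter, which is exponentially stable under uniform detectability and stabilizability \citep{AM81}. For time-invariant linear models, stabilizability is known to be more than the Riccati equation needs \citep{dSGG86}. \citet{RQM26} recently determined what the estimator needs for asymptotic stability: detectability, and a prior covariance whose null space meets the unstable, uncontrollable subspace only at zero. They show that this stability need not be robust, and they leave the exponential case to later work. They argue from the optimization problem in the hope of reaching nonlinear systems, but their proof uses linearity to make up for a missing upper bound on a Lyapunov-like $Q$-function.

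For nonlinear models, detectability in the sense of incremental input/output-to-state stability (i-IOSS) is necessary for any estimator to be robust \citep{ART21}. It is also sufficient if the cost is changed by discounting old data \citep{KM23}; an earlier modification added a maximum term \citep{JRHWD16}. For the unmodified cost, the strongest published result we know is that of \citet{AR19,AR21}, who prove robust exponential stability under exponential i-IOSS and exponential incremental stabilizability through the process noise. This excludes every model with an unstable mode that the noise does not reach. In particular it excludes unstable models fitted without process noise, as in strong-constraint variational data assimilation. Here we find the exact condition that replaces stabilizability.

Let $X$, $W$, $Y$ be metric spaces, with every metric written $d$. The model is
\begin{equation}
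x^+=f_k(x,w)\qquad y=h_k(x)
\label{eq:model}
\end{equation}
where $f_k$ and $h_k$, $k\ge0$, have a common Lipschitz constant $L\ge1$. Squared distances add on $X\times W$. The space $W$ may be a single point. To allow singular priors, $X$ is partitioned into closed sets called \emph{supports}, and the initial estimate must lie in the support $S$ that contains the prior estimate $\ox$. The prior is \emph{unconstrained} if $S=X$. Given $\ox$, known nominal inputs $\ow(k)$, and measurements $y(k)$, problem $\bbP_T$ is
\begin{gather*}
\min_{\chi(0),\,\omega}\; V_T:=d(\chi(0),\ox)^2+\sum_{k=0}^{T-1}\Big(d(\omega(k),\ow(k))^2+d\big(y(k),h_k(\chi(k))\big)^2\Big)\\
\text{subject to }\chi(k+1)=f_k(\chi(k),\omega(k)),\quad \chi(0)\in S
\end{gather*}
We assume that minimizers exist, as they do when closed balls in $X$ and $W$ are compact. The optimal value is $V_T^0$, and the estimate $\xhat(T)$ is the final state of a global minimizer, selected by any rule.

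The Kalman filter with $Q>0$, $R>0$, $\Sigma_0\ge0$ is a special case \citep[Lemma 4]{RQM26}. Its supports are the sets $\ox+\range\Sigma_0$. Its norms on $W$, $Y$, $X$ have weights $Q^{-1}$, $R^{-1}$, $\Sigma_0^\dagger+\Pi$, where $\Pi$ is the orthogonal projector onto the null space of $\Sigma_0$.

The true states $x(k)$ and measurements $y(k)$ are arbitrary sequences. We measure their departure from the prior and the nominal model by
\[
D(0):=d(x(0),\ox)^2,\qquad
D(k+1):=d\big(x(k+1),f_k(x(k),\ow(k))\big)^2+d\big(y(k),h_k(x(k))\big)^2
\]
Thus $D$ accounts for process noise, measurement noise, and unmodeled state disturbances. The estimator is \emph{robustly globally exponentially stable} (RGES) if there are $c>0$ and $\lambda\in(0,1)$ such that
\begin{equation}
d(x(T),\xhat(T))^2\le c\sum_{k=0}^T\lambda^{T-k}D(k)
\label{eq:rges}
\end{equation}
for all $T,\ox,\ow,x,y$. It has \emph{finite energy gain} if there is $\gamma$ such that always
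\begin{equation}
\sum_{k=0}^Td(x(k),\xhat(k))^2\le\gamma\sum_{k=0}^TD(k)
\label{eq:energy}
\end{equation}
The \emph{nominal case} is $D(k)=0$ for $k\ge1$.

A \emph{path} $(z,w)$ on $[0,T]$ is any choice of states $z(0),\dots,z(T)$ and inputs $w(0),\dots,w(T-1)$. Its \emph{defects} relative to a support $S$ are
\[
p(0):=\dist(z(0),S),\qquad p(k+1):=d\big(z(k+1),f_k(z(k),w(k))\big)
\]
A path is a \emph{trajectory} if $p(k)=0$ for $k\ge1$, and a \emph{feasible} trajectory if also $p(0)=0$. For two paths, $\Delta(k)$ denotes the distance between their state--input pairs at time $k$, or between their states if $k=T$. We write $\|\cdot\|$ for the $\ell^2$ norm of a sequence. The two conditions are as follows, with constants independent of $T$ and $S$.
\begin{enumerate}
\item[C1:] (Exponential detectability.) There are $c_d>0$ and $\eta\in(0,1)$ such that every trajectory $(\chi,\omega)$ and every path $(z,w)$ with defects $p$ satisfy
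\[
d(\chi(T),z(T))^2\le c_d\sum_{k=0}^T\eta^{T-k}\tilde D(k)
\]
where $\tilde D(0):=d(\chi(0),z(0))^2$ and
\[
\tilde D(k+1):=d(\omega(k),w(k))^2+d\big(h_k(\chi(k)),h_k(z(k))\big)^2+p(k+1)^2
\]
\item[C2:] (Shadowing.) There is $c_s>0$ such that for every path with defects $p$, some feasible trajectory lies at distance $\|\Delta\|\le c_s\|p\|$ from it.
\end{enumerate}
For time-invariant models C1 is the usual exponential i-IOSS (Lemma \ref{lem:ioss}). The central result of the paper is this equivalence.

\begin{proposition}[Global robust stability]
\label{prop:main}
For the Lipschitz model \eqref{eq:model} the following are equivalent: (a) the estimator is RGES; (b) it has finite energy gain; (c) C1 and C2 hold. In each implication, the constants obtained depend only on $L$ and the constants assumed.
\end{proposition}

For small disturbances, shadowing reduces to a linear test. We call the model \emph{smooth} if:
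\begin{itemize}
\item $W$ and $Y$ are Euclidean spaces, with $W=\{0\}$ allowed;
\item $X$ is either $\bbR^n$ with the Kalman prior described above, or a compact connected Riemannian manifold without boundary with unconstrained prior; and
\item the model is either time invariant with bounded, uniformly continuous first derivatives, or linear with bounded time-varying matrices.
\end{itemize}
Along a trajectory, let $(A_k,G_k,C_k)$ be the matrices of $\partial_xf_k$, $\partial_wf_k$, $\partial_xh_k$, using orthonormal frames on a manifold. A \emph{limit linearization} is a pointwise limit of such sequences, taken along trajectories on $[0,T_i]$ and shifted to $[-t_i,T_i-t_i]$, with $T_i-t_i\to\infty$. It is \emph{one-sided} if $t_i=0$ and \emph{two-sided} if $t_i\to\infty$. An \emph{uncontrollable costate} is a solution of
\[
\mu(k)=A_k'\mu(k+1),\qquad G_k'\mu(k+1)=0
\]
Then $\mu(k)'\xi(k)$ is constant along $\xi^+=A_k\xi+G_k\upsilon$, whatever the inputs $\upsilon$.
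\begin{enumerate}
\item[C3:] No two-sided limit linearization has a nonzero bounded uncontrollable costate, and no one-sided limit linearization has one with $\Sigma_0\mu(0)=0$. On a manifold, read $\Sigma_0=I$.
\end{enumerate}
We say that an inequality holds \emph{locally} if there is $\delta>0$ such that it holds, with fixed constants, whenever $D(k)\le\delta^2$ for all $k$. The disturbances may be persistent, and the minimization in $\bbP_T$ remains global.

\begin{proposition}[Small disturbances]
\label{prop:smooth}
For a smooth model satisfying C1 the following are equivalent.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:rges} holds locally.
\item[(b)] For some $\gamma>0$, the bound $d(x(T),\xhat(T))^2\le\gamma^2\max_{k\le T}D(k)$ holds locally.
\item[(c)] C3 holds.
\end{enumerate}
If the model is also time invariant, the prior is unconstrained, and $\partial_xf$ has a uniformly bounded inverse, these are equivalent to:
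\begin{enumerate}
\item[(d)] Inequality \eqref{eq:rges} holds locally in the nominal case.
\end{enumerate}
\end{proposition}

\begin{corollary}[Kalman filter]
\label{cor:kf}
For a linear model with bounded time-varying matrices and $Q>0$, $R>0$, $\Sigma_0\ge0$, the Kalman filter has bounded gains and uniformly exponentially stable error dynamics if and only if C1 and C3 hold. For constant matrices this means that $(A,C)$ is detectable, $(A,G)$ has no uncontrollable eigenvalue on the unit circle, and the null space of $\Sigma_0$ meets the unstable, uncontrollable subspace only at zero.
\end{corollary}

\begin{corollary}[No process noise]
\label{cor:diffeo}
Let $x^+=f(x)$, $y=h(x)$, where $f$ is a $C^1$ diffeomorphism of a compact connected Riemannian manifold without boundary and $h$ is a $C^1$ map into a Euclidean space. Let the prior be unconstrained.
\begin{enumerate}
\item The estimator is globally exponentially stable in the nominal case if and only if C1 holds and $f$ is $C^1$ structurally stable. Then \eqref{eq:rges} holds for every prior error and all sufficiently small disturbances.
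\item The estimator is RGES if and only if C1 holds and $f$ is a transitive Anosov diffeomorphism.
\end{enumerate}
\end{corollary}

The time-invariant part of Corollary \ref{cor:kf} is what the Riccati theory suggests and \citet{RQM26} anticipate. For time-varying linear models without process noise, \citet{NZ16} study asymptotic stability in continuous time under uniform observability, and \citet{BGACGJ17} study the limiting covariance.

Shadowing originates with Anosov and Bowen; see \citet{Pi99}, which also treats summable defects. It has long been used to design estimation algorithms \citep{FS91,dLD18}. The relations among Lipschitz shadowing, bounded solutions of linearized equations, and structural stability are due to \citet{Ma77}, \citet{Pl77}, and \citet{PT10}, and we claim none of them. To our knowledge, what is new here is that shadowing is both necessary and sufficient for a detectable model to have a robust least-squares estimator. Our necessity proof starts from an inequality of \citet{RQM26}. Our sufficiency proof uses no convexity, uniqueness of minimizers, or differentiability, and no decaying sensitivity hypothesis of the kind used in turnpike analysis \citep{SGM24}.

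\section{Discussion of analysis tools}

\begin{remark}[$Q$-functions]
The $Q$-function of \citet{AR19} is built from the cost incurred after a time $j$. Stabilizability bounds that cost by the error at time $j$, since one can keep the optimal trajectory before $j$ and steer it to the true one afterwards. Without stabilizability the past must be revised too. We show that under C2 the revision can be made to fade exponentially into the past. The cost after $j$ is then bounded using a fading sum of the costs before $j$, and this weaker bound suffices.
\end{remark}

\begin{remark}[Stabilizability implies C2]
Suppose that from any state at any time $j$ one can track any trajectory, with $\Delta(k)$ at most $c\lambda^{k-j}$ times the initial distance. Given a path, start in $S$ within $2p(0)$ of $z(0)$. On each block of $N$ steps, track the trajectory that starts from the path's state at the beginning of the block and uses the path's inputs. For large $N$, the distance to the path at the end of a block is at most half that at its beginning plus a constant times the sum of the block's defects. This gives C2. Example 1 shows that the converse fails.
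\end{remark}

\subsection{The optimization problem}

Fix $T$ and a minimizer $(\chi,\omega)$ of $\bbP_T$. Let $s(0):=d(\chi(0),\ox)^2$ and let $s(k+1)$ be its cost at stage $k$, so that $V_T^0=\sum_{k=0}^Ts(k)$. For $\rho\in(0,1)$ and $-1\le j\le T$, define
\[
Z(j):=\sum_{k>j}s(k),\qquad F(j):=\sum_{k\le j}\rho^{j-k}\big(s(k)+D(k)\big)
\]
Indices run within $[0,T]$, so $F(-1)=0$. Apply C1 to $(\chi,\omega)$ and the path $(x,\ow)$. The triangle inequality gives $\tilde D\le2(s+D)$, so for $\rho\ge\eta$
\begin{equation}
d(\chi(j),x(j))^2\le2c_dF(j),\qquad0\le j\le T
\label{eq:errF}
\end{equation}
Extending a minimizer by the input $\ow(T)$ gives a candidate for $\bbP_{T+1}$, and truncating a minimizer of $\bbP_{T+1}$ gives one for $\bbP_T$. Hence, as in \citet{RQM26},
\begin{equation}
V_0^0=0,\qquad0\le V_{T+1}^0-V_T^0\le d\big(y(T),h_T(\xhat(T))\big)^2
\label{eq:innov}
\end{equation}

The next lemma converts bounds on tails into exponential estimates. It is a discrete relative of the hole-filling argument of \citet{Wi71}. We write $t_+:=\max(t,0)$.

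\begin{lemma}[Tail bounds]
\label{lem:tail}
Let $c>0$ and $\rho\in(0,1)$. There is $\lambda\in(\rho,1)$, depending only on $c$ and $\rho$, such that any nonnegative sequences $s,D$ on $[0,T]$ with
\[
\sum_{k\ge a}s(k)\le c\sum_{k<a}\rho^{a-k}s(k)+c\sum_k\rho^{(a-k)_+}D(k),\qquad0\le a\le T
\]
satisfy $\sum_k\lambda^{-k}s(k)\le(2c+1)\sum_k\lambda^{-k}D(k)$.
\end{lemma}
\begin{proof}
Choose $\lambda$ so close to $1$ that $c(1-\lambda)\rho/(\lambda-\rho)\le\frac12$. Set $m_0=1$ and $m_a=(1-\lambda)\lambda^{-a}$ for $a\ge1$. Then $\sum_{a\le k}m_a=\lambda^{-k}$ and $c\sum_{a>k}m_a\rho^{a-k}\le\frac12\lambda^{-k}$. Multiplying the hypothesis by $m_a$ and summing over $a$ gives
\[
\sum_k\lambda^{-k}s(k)\le\tfrac12\sum_k\lambda^{-k}s(k)+\big(c+\tfrac12\big)\sum_k\lambda^{-k}D(k)\qedhere
\]
\end{proof}

\begin{lemma}[Detectability]
\label{lem:ioss}
For a time-invariant model, C1 holds if and only if there are $N\ge1$ and $c$ such that all pairs of trajectories satisfy
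\begin{equation}
d(\chi(N),z(N))^2\le\tfrac14d(\chi(0),z(0))^2+c\sum_{k=1}^N\tilde D(k)
\label{eq:Nstep}
\end{equation}
In particular, C1 is equivalent to its restriction to pairs of trajectories, which is exponential i-IOSS.
\end{lemma}
\begin{proof}
The restricted form of C1 gives \eqref{eq:Nstep} for large $N$. Conversely, let $(z,w)$ be a path. The trajectory that starts at $z(j)$ with inputs $w$ stays within $L^N\sum_{j<k\le j+N}p(k)$ of $z$ for $N$ steps. Applying \eqref{eq:Nstep} to it gives
\[
d(\chi(j+N),z(j+N))^2\le\tfrac12d(\chi(j),z(j))^2+c'\sum_{j<k\le j+N}\tilde D(k)
\]
Iterate, and use the Lipschitz bound for the last incomplete block.
\end{proof}

\subsection{Smooth models}
\label{sec:smoothtools}

Condition C3 is unchanged by linear changes of coordinates. We may therefore take the weighted norms to be Euclidean, so that $\Sigma_0=I-\Pi$. On a manifold, $\Pi=0$ and $z+\xi$ stands for $\exp_z\xi$.

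\begin{lemma}[Linearization of the estimator]
\label{lem:lin}
Fix a trajectory $(z,w)$ of a smooth model on $[0,T]$, and take $\ox=z(0)$, $\ow=w$. Suppose that, as $\varepsilon\searrow0$,
\[
x(k)=z(k)+\varepsilon\xi(k)+o(\varepsilon),\qquad y(k)=h_k(z(k))+\varepsilon\big(C_k\xi(k)+v(k)\big)+o(\varepsilon)
\]
Put $q(k):=\xi(k+1)-A_k\xi(k)$. Then $\varepsilon^{-2}D(0)\to|\xi(0)|^2$, $\varepsilon^{-2}D(k+1)\to|q(k)|^2+|v(k)|^2$, and $\varepsilon^{-1}d(x(T),\xhat(T))\to|e(T)|$. Here
\begin{equation}
e(k+1)=(A_k-K_kC_k)e(k)+q(k)-K_kv(k),\qquad e(0)=\xi(0)
\label{eq:kferr}
\end{equation}
and $K_k$ are the Kalman gains of the linearization.
\end{lemma}
\begin{proof}
The limits of $D$ follow by differentiation. The candidate $(z,w)$ costs $O(\varepsilon^2)$, so the decision variables of every minimizer are within $O(\varepsilon)$ of $(z(0),w)$. Divide these deviations by $\varepsilon$. In the new variables $\varepsilon^{-2}V_T$ converges, uniformly on bounded sets, to the strictly convex cost of the linearized problem, and the support constraint is unchanged. So the rescaled minimizers converge to the unique minimizer of that problem. Its final state is the Kalman estimate, whose error obeys \eqref{eq:kferr}.
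\end{proof}

We write $M(T):=(A_{T-1}-K_{T-1}C_{T-1})\cdots(A_0-K_0C_0)$.

We also linearize along paths with small defects. For $\zeta=(\xi,\upsilon)$, define $\tilde f_k$ by
\[
f_k(z(k)+\xi,\,w(k)+\upsilon)=z(k+1)+\tilde f_k(\zeta)
\]
These maps are defined on a fixed ball about zero, and $|\tilde f_k(0)|=p(k+1)$. Their derivatives are bounded by some $b$ and are equicontinuous, uniformly over such paths. Let $[A_k\ G_k]$ be the derivative at zero, and define
\[
(\cL\zeta)(0):=\Pi\xi(0),\qquad(\cL\zeta)(k+1):=\xi(k+1)-A_k\xi(k)-G_k\upsilon(k)
\]
We regard $\cL$ as a map into the sequences on $[0,T]$ whose initial entry lies in $\range\Pi$. On that space its adjoint is
\[
(\cL'\mu)(k)=\big(\mu(k)-A_k'\mu(k+1),\,-G_k'\mu(k+1)\big)\quad(k<T),\qquad(\cL'\mu)(T)=\mu(T)
\]
If $\tilde\mu(k)=\theta^{|k-j|}\mu(k)$ with $\theta\in(0,1)$, substitution gives, with $\tilde\mu(T+1):=0$,
\begin{equation}
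|(\cL'\tilde\mu)(k)|\le\theta^{|k-j|}|(\cL'\mu)(k)|+b(\theta^{-1}-1)|\tilde\mu(k+1)|
\label{eq:comm}
\end{equation}

\section{Unstabilizable systems and shadowing}

We first make precise what it means for a revision of the past to fade.

\begin{definition}[Fading shadowing]
The model has fading shadowing with radius $\delta_1\in(0,\infty]$ if there are $c_1>0$ and $\rho\in(0,1)$ with the following property. For every path with $\max_kp(k)\le\delta_1$ and every $a\in[0,T]$ such that $p(k)=0$ for $k<a$, some feasible trajectory satisfies
\[
\|\Delta\|_a^2:=\sum_{k=0}^T\rho^{-(a-k)_+}\Delta(k)^2\le c_1\|p\|^2
\]
\end{definition}

The property persists when $\rho$ is increased. Although it looks stronger than C2, it follows from C2.

\begin{lemma}
\label{lem:fade}
C2 implies fading shadowing with infinite radius.
\end{lemma}
\begin{proof}
Choose an integer $N\ge4c_s^2$. Set $\rho=2^{-1/N}$, $a_i=a-iN$, and $\varepsilon=\|p\|$. Starting from the given path $\pi_0$, we construct paths $\pi_i$ whose defects vanish before $a_i$ and have norm at most $2^{-i}\varepsilon$.

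Given $\pi_i$, C2 provides a feasible trajectory $\sigma$ at distance $\|\Delta\|\le c_s2^{-i}\varepsilon$. If $a_{i+1}\le0$, set $\pi_{i+1}=\sigma$ and stop. Otherwise one of the $N$ times $t\in[a_{i+1},a_i-1]$ has
\[
\Delta(t)\le c_s2^{-i}\varepsilon/\sqrt N\le2^{-i-1}\varepsilon
\]
Let $\pi_{i+1}$ follow $\pi_i$ before $t$ and $\sigma$ from $t$ on. Since $\pi_i$ has no defect up to and including time $t$, the only possible defect of $\pi_{i+1}$ is at $t$, and it is at most $\Delta(t)$. This completes the induction step.

The construction stops after finitely many steps, at a feasible trajectory. The paths $\pi_i$ and $\pi_{i+1}$ differ only at times $k\ge a_{i+1}$, where $\rho^{-(a-k)_+}\le2^{i+1}$. Hence the total distance in $\|\cdot\|_a$ is at most $\sum_{i\ge0}2^{(i+1)/2}c_s2^{-i}\varepsilon\le5c_s\varepsilon$.
\end{proof}

\begin{proposition}[Fading shadowing and robust stability]
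\label{prop:suff}
Suppose C1 holds and the model has fading shadowing with radius $\delta_1$. If $\delta_1=\infty$, the estimator is RGES. If $\delta_1<\infty$, there is $\delta>0$ such that, for every $\oD$, inequality \eqref{eq:rges} holds with constants depending on $\oD$ whenever
\[
D(0)\le\oD,\qquad\dist(x(0),S)\le\delta,\qquad D(k)\le\delta^2\quad(k\ge1)
\]
\end{proposition}
\begin{proof}
Take $\rho\ge\eta$. It suffices to find $c_2$, independent of the horizon and the data, such that
\begin{equation}
Z(j)\le c_2\Big(F(j)+\sum_{k>j}D(k)\Big),\qquad-1\le j<T
\label{eq:Zbound}
\end{equation}
Indeed, Lemma \ref{lem:tail} then applies with $a=j+1$ and $c=c_2/\rho$. Since $\lambda>\rho$, it gives
\[
F(T)\le\sum_k\lambda^{T-k}\big(s(k)+D(k)\big)\le(2c+2)\sum_k\lambda^{T-k}D(k)
\]
and \eqref{eq:rges} follows from \eqref{eq:errF}.

\emph{Infinite radius.} Let $j\ge1$. Form the path that follows the minimizer $(\chi,\omega)$ before $j$ and $(x,\ow)$ from $j$ on. Its defects vanish before $j$, and $p(j)=d(\chi(j),x(j))$. By \eqref{eq:errF},
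\begin{equation}
\|p\|^2\le2c_dF(j)+\sum_{k>j}D(k)
\label{eq:splice}
\end{equation}
Fading shadowing gives a feasible trajectory with $\|\Delta\|_j^2\le c_1\|p\|^2$. Denote its costs by $\tilde s(k)$, and put $\Delta(-1):=\Delta(0)$. By the triangle inequality,
\[
\sqrt{\tilde s(k)}\le\begin{cases}\sqrt{s(k)}+L\Delta(k-1),&k\le j\\ \sqrt{D(k)}+L\Delta(k-1),&k>j\end{cases}
\]
Squaring and using Young's inequality gives
\begin{align*}
\tilde s(k)&\le s(k)+\rho^{j-k}s(k)+2L^2\rho^{k-j}\Delta(k-1)^2,&&k\le j\\
\tilde s(k)&\le2D(k)+2L^2\Delta(k-1)^2,&&k>j
\end{align*}
The terms containing $\Delta$ sum to at most $4L^2\|\Delta\|_j^2$. Optimality gives $\sum_ks(k)\le\sum_k\tilde s(k)$. The undiscounted past cost $\sum_{k\le j}s(k)$ cancels from the two sides, leaving
\[
Z(j)\le F(j)+2\sum_{k>j}D(k)+4L^2c_1\|p\|^2
\]
Together with \eqref{eq:splice}, this is \eqref{eq:Zbound}. For $j=-1$ and $j=0$, shadow the whole path $(x,\ow)$, which has $\|p\|^2\le\sum_kD(k)$. The second bound on $\tilde s(k)$ now holds for every $k$, so $V_T^0\le(2+4L^2c_1)\sum_kD(k)$. This gives \eqref{eq:Zbound} for both indices.

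\emph{Finite radius.} Put $\kappa:=\delta_1^2/(2c_d)$. With $c_2$ as just obtained, choose $\delta\le\delta_1$ such that $(c_2+1)\delta^2\le(1-\rho)\kappa$. If $F(j)\le\kappa$, the path used above has all defects at most $\delta_1$, so \eqref{eq:Zbound} holds at $j$.

If $F(j)>\kappa$, let $i\ge-1$ be the last index before $j$ with $F(i)\le\kappa$. Since $s(k)+D(k)=F(k)-\rho F(k-1)$,
\[
\sum_{i<k\le j}\big(s(k)+D(k)\big)=(1-\rho)\sum_{i<k\le j}F(k)+\rho\big(F(j)-F(i)\big)\ge(1-\rho)\kappa(j-i)
\]
Also $\sum_{i<k\le j}D(k)\le\oD+\delta^2(j-i)$. Using \eqref{eq:Zbound} at $i$,
\begin{align*}
Z(j)&=Z(i)-\sum_{i<k\le j}s(k)\\
&\le c_2F(i)+c_2\sum_{k>j}D(k)+(c_2+1)\sum_{i<k\le j}D(k)-(1-\rho)\kappa(j-i)\\
&\le c_2\kappa+(c_2+1)\oD+c_2\sum_{k>j}D(k)
\end{align*}
Because $F(j)>\kappa$, this is \eqref{eq:Zbound} with $c_2$ replaced by $c_2+(c_2+1)\oD/\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
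Lemma \ref{lem:fade} and Proposition \ref{prop:suff} show that (c) implies (a). Summing \eqref{eq:rges} shows that (a) implies (b). Assume (b).

\emph{Necessity of C1.} Let $(\chi,\omega)$ be a trajectory and $(z,w)$ a path, and put $r(k):=d(\chi(k),z(k))^2$. Give the estimator the data $\ox=\chi(0)$, $\ow=\omega$, $y(k)=h_k(\chi(k))$. At every horizon $(\chi,\omega)$ is the only candidate of zero cost, so $\xhat(k)=\chi(k)$.

Fix $a$, and let the true state follow $\chi$ before $a$ and $z$ from $a$ on. Then $D(k)=0$ for $k<a$, $D(a)=r(a)$, and $D(k)\le2L^2\tilde D(k)$ for $k>a$. By \eqref{eq:energy},
\[
\sum_{k\ge a}r(k)\le\gamma r(a)+2L^2\gamma\sum_{k>a}\tilde D(k)
\]
Moreover $r(0)=\tilde D(0)$, and $r(a)\le2L^2(r(a-1)+\tilde D(a))$ for $a\ge1$. Lemma \ref{lem:tail} therefore applies to $r$ and $\tilde D$ with $\rho=\frac12$ and $c=4L^2\gamma$. Keeping only the term $k=T$ on the left of its conclusion gives C1.

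\emph{Necessity of C2.} Let $(z,w)$ have defects $p$ relative to $S$. Since $S$ is closed, there is $\ox\in S$ with $d(z(0),\ox)\le2p(0)$. Take $x=z$, $\ow=w$, and $y(k)=h_k(z(k))$, so that $\sum_kD(k)\le4\|p\|^2$. By \eqref{eq:innov} and \eqref{eq:energy},
\[
V_T^0\le L^2\sum_{k<T}d(z(k),\xhat(k))^2\le4L^2\gamma\|p\|^2
\]
A minimizer of $\bbP_T$ is a feasible trajectory. Its inputs contribute at most $V_T^0$ to its squared distance from $(z,w)$. Since C1 is now established, we can sum \eqref{eq:errF} with $\rho=\eta$ to bound the contribution of its states. Thus
\[
\|\Delta\|^2\le V_T^0+\frac{2c_d}{1-\eta}\big(V_T^0+4\|p\|^2\big)
\]
which gives C2.
\end{proof}

For smooth models we need three more facts. Their proofs are in Section \ref{sec:proofs}.

\begin{lemma}
\label{lem:C3shadow}
A smooth model satisfying C3 has fading shadowing with some radius $\delta_1>0$. The trajectory can be chosen so that also $\|\Delta\|_\infty\le c\|p\|_\infty$, with a fixed $c$.
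\end{lemma}

\begin{lemma}
\label{lem:peak}
For a smooth model, statement (b) of Proposition \ref{prop:smooth} implies C3.
\end{lemma}

\begin{lemma}
\label{lem:nominal}
For a smooth time-invariant model with unconstrained prior and uniformly bounded $(\partial_xf)^{-1}$, statement (d) of Proposition \ref{prop:smooth} implies C3.
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:smooth}}]
Lemma \ref{lem:C3shadow} and Proposition \ref{prop:suff} show that (c) implies (a). Statement (a) implies (b) and (d) directly. Lemmas \ref{lem:peak} and \ref{lem:nominal} lead back to (c).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:kf}}]
The error obeys \eqref{eq:kferr} with arbitrary $e(0)$, $q$, $v$. Hence RGES is equivalent to bounded gains together with uniform exponential stability. By scaling, it is also equivalent to the local form of \eqref{eq:rges}. The first claim now follows from Propositions \ref{prop:main} and \ref{prop:smooth}.

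For constant matrices, C1 is detectability of $(A,C)$. Choose orthogonal coordinates in which
\[
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad G=\begin{bmatrix}G_1\\0\end{bmatrix}
\]
where $A_1+G_1H$ is Schur for some $H$, and no eigenvalue of $A_2$ lies in the open unit disk. The unstable, uncontrollable subspace is $\{(0,\xi_2)\}$. An uncontrollable costate satisfies $\mu_1(k)=(A_1+G_1H)'\mu_1(k+1)$, so boundedness forces $\mu_1=0$ and $\mu_2(k)=(A_2')^{-k}\mu_2(0)$. A nonzero sequence of this form can be bounded on $\bbZ$ exactly when $A_2$ has an eigenvalue on the unit circle. If it has none, all these sequences are bounded for $k\ge0$, and the one-sided part of C3 is the stated condition on $\Sigma_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:diffeo}}]
We use Facts 1--3 of Section \ref{sec:proofs}. By compactness, the limit linearizations are the linearizations along orbits. The one-sided part of C3 is automatic, because the $A_k$ are invertible.

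If $f$ is structurally stable, a costate bounded on $\bbZ$ annihilates both $B^+$ and $B^-$, so it vanishes by Fact 1. Conversely, under C3, Lemma \ref{lem:C3shadow} gives Lipschitz shadowing on finite intervals, and compactness extends it to $\bbZ$. By Fact 2, C3 is therefore equivalent to structural stability.

\emph{Part 1.} Sufficiency and the robustness claim follow from Lemma \ref{lem:C3shadow} and Proposition \ref{prop:suff} with $\oD=(\operatorname{diam}X)^2$. Necessity of structural stability follows from Lemma \ref{lem:nominal}.

For necessity of C1, choose $N\ge1$ with $c\lambda^N\le\frac18$ in the nominal bound. Suppose \eqref{eq:Nstep} fails for every constant. Then there are pairs of initial states at distances $d_i>0$ whose first $N$ outputs differ by $o(d_i)$ and whose squared distance at time $N$ exceeds $d_i^2/4$. Pass to a convergent subsequence.

If $d_i\to d_\infty>0$, the two limit states have the same first $N$ outputs. Use one as the prior and the other as the true initial state. The orbit of the prior has zero cost, so the squared error at time $N$ is at least $d_\infty^2/4$. This contradicts the choice of $N$. If $d_i\to0$, we obtain a solution of $\xi^+=A_k\xi$ with $|\xi(0)|=1$, $C_k\xi(k)=0$ for $k<N$, and $|\xi(N)|^2\ge\frac14$. Then $\xi(N)=M(N)\xi(0)$, whereas Lemma \ref{lem:lin} gives $|M(N)|^2\le\frac18$. Thus \eqref{eq:Nstep} holds, and so does C1.

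\emph{Part 2, necessity.} If the estimator is RGES, then C1 and C2 hold, and $f$ is structurally stable by Part 1. Fix $z\in X$, a point $z^+$ in its $\omega$-limit set, and a point $z^-$ in its $\alpha$-limit set. The sequence equal to $f^k(z^+)$ for $k<0$ and $f^k(z^-)$ for $k\ge0$ has at most one defect. Apply C2 on growing intervals and pass to a limit. This gives an orbit at square-summable distance from the sequence.

That orbit approaches the $\omega$-limit set of $z$ in backward time and the $\alpha$-limit set of $z$ in forward time. With arbitrarily small jumps we can therefore pass from the forward orbit of $z$ to this orbit, then to the backward orbit of $z$, and so return to $z$. Every point is thus chain recurrent, and Fact 3 shows that $f$ is transitive Anosov.

\emph{Part 2, sufficiency.} By Proposition \ref{prop:main}, we need only prove C2. An Anosov map is structurally stable, so Lemma \ref{lem:C3shadow} applies with some radius $\delta_1\in(0,\infty)$. By mixing and compactness there is $N$ such that any two points are joined by a path with defects at most $\delta_1$ and of any prescribed length at least $N$.

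Given a path, extend it $N$ steps backward by an exact orbit. It has $m\le\|p\|^2/\delta_1^2$ times $k$ with $p(k)>\delta_1$. Take the union of the real intervals $[k-N,k]$ over these times. On each component, replace the path by one with the same endpoints and defects at most $\delta_1$. This changes at most $Nm$ states and $Nm$ defects. The new path is within $\sqrt{Nm}\operatorname{diam}X$ of the old one. Its defects are at most $\delta_1$ and have squared norm at most $(N+1)\|p\|^2$. Shadowing it by Lemma \ref{lem:C3shadow} gives C2.
\end{proof}

\section{Examples}

\subsection*{Example 1: A globally robust estimator without stabilizability}
On $\bbR^2$, with no process noise, an unconstrained prior, and $|\alpha|<1$, let
\[
x_1^+=x_2,\qquad x_2^+=3x_2-x_1+\alpha\sin x_2,\qquad y=x_1
\]
The origin is a saddle and there is no input, so the model is not stabilizable. Two outputs determine the state, so C1 holds by Lemma \ref{lem:ioss}.

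To check C2, take a path $z$ and put $r(k)=z_1(k)$ for $k\le T$ and $r(T+1)=z_2(T)$. Then $|z_2(k)-r(k+1)|\le p(k+1)$ for $k<T$. Consider the map that fixes $r(0)$ and $r(T+1)$ and replaces each other $r(k)$ by
\[
\tfrac13\big(r(k+1)+r(k-1)-\alpha\sin r(k)\big)
\]
It moves our sequence by at most a constant times $\|p\|$, and it contracts the $\ell^2$ distance by the factor $(2+|\alpha|)/3<1$. Its fixed point defines a trajectory within a constant times $\|p\|$ of $z$. The estimator is therefore RGES.

\subsection*{Example 2: Robustness to small disturbances only}
Let $f$ be a circle diffeomorphism whose only periodic points are a hyperbolic source $x_u$ and a hyperbolic sink $x_s$, and let $h$ embed the circle in the plane. Then C1 holds, and $f$ is structurally stable but not Anosov. By Corollary \ref{cor:diffeo}, the estimator is globally exponentially stable and robust to small disturbances, but it is not RGES.

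The failure can be seen directly. Let the true state and the prior be $x_u$. Suppose the sensor reports $h(x_s)$ for $n$ steps and is exact afterwards. Choose a small arc $U$ about $x_u$ with $f^{-1}(U)\subset U$ and $|h-h(x_s)|\ge r>0$ on $U$. At horizon $n+t$, every orbit ending in $U$ costs at least $r^2n$. The constant orbit at $x_s$ costs at most $c(1+t)$, for a fixed $c$. So the estimate stays outside $U$ while $1+t<r^2n/c$. The recovery time grows with the length of the fault, which \eqref{eq:rges} forbids.

\section{Conclusions}
For Lipschitz models, undiscounted least-squares estimation is robustly globally exponentially stable exactly when the model is exponentially detectable and has the shadowing property C2. Both conditions are unchanged when the metrics are replaced by bi-Lipschitz equivalent ones. Retuning positive definite weights can therefore neither create nor destroy robustness. For smooth, exponentially detectable models and small disturbances, the obstruction is a bounded uncontrollable costate. For time-invariant linear models, this is either an uncontrollable mode on the unit circle or an unstable, uncontrollable mode missed by the prior.

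These results concern exponential rates, linear gains, and exact global minimizers. We have not characterized nonlinear stability with general $\mathcal{KL}$ bounds, and we have not determined how far the invertibility assumption in Proposition \ref{prop:smooth}(d) can be relaxed.

{\small
\begin{thebibliography}{99}
\bibitem[Allan and Rawlings(2019)]{AR19} D.~A. Allan and J.~B. Rawlings. A Lyapunov-like function for full information estimation. In \emph{American Control Conference}, pages 4497--4502, 2019.
\bibitem[Allan and Rawlings(2021)]{AR21} D.~A. Allan and J.~B. Rawlings. Robust stability of full information estimation. \emph{SIAM J. Control Optim.}, 59(5):3472--3497, 2021.
\bibitem[Allan et~al.(2021)]{ART21} D.~A. Allan, J.~B. Rawlings, and A.~R. Teel. Nonlinear detectability and incremental input/output-to-state stability. \emph{SIAM J. Control Optim.}, 59(4):3017--3039, 2021.
\bibitem[Anderson and Moore(1981)]{AM81} B.~D.~O. Anderson and J.~B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. \emph{SIAM J. Control Optim.}, 19(1):20--32, 1981.
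\bibitem[Bocquet et~al.(2017)]{BGACGJ17} M.~Bocquet, K.~S. Gurumoorthy, A.~Apte, A.~Carrassi, C.~Grudzien, and C.~K.~R.~T. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. \emph{SIAM/ASA J. Uncertain. Quantif.}, 5, 2017. arXiv:1604.02578.
\bibitem[de~Leeuw and Dubinkina(2018)]{dLD18} B.~de Leeuw and S.~Dubinkina. Shadowing-based data assimilation method for partially observed models. arXiv:1810.07064, 2018.
\bibitem[de~Souza et~al.(1986)]{dSGG86} C.~E. de Souza, M.~R. Gevers, and G.~C. Goodwin. Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices. \emph{IEEE Trans. Automat. Control}, 31(9):831--838, 1986.
\bibitem[Farmer and Sidorowich(1991)]{FS91} J.~D. Farmer and J.~J. Sidorowich. Optimal shadowing and noise reduction. \emph{Physica D}, 47:373--392, 1991.
\bibitem[Ji et~al.(2016)]{JRHWD16} L.~Ji, J.~B. Rawlings, W.~Hu, A.~Wynn, and M.~Diehl. Robust stability of moving horizon estimation under bounded disturbances. \emph{IEEE Trans. Automat. Control}, 61(11):3509--3514, 2016.
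\bibitem[Kn\"ufer and M\"uller(2023)]{KM23} S.~Kn\"ufer and M.~A. M\"uller. Nonlinear full information and moving horizon estimation: Robust global asymptotic stability. \emph{Automatica}, 150:110603, 2023.
\bibitem[Ma\~n\'e(1977)]{Ma77} R.~Ma\~n\'e. Characterizations of AS diffeomorphisms. In \emph{Geometry and Topology}, Lecture Notes in Math. 597, pages 389--394. Springer, 1977.
\bibitem[Ma\~n\'e(1987)]{Ma87} R.~Ma\~n\'e. A proof of the $C^1$ stability conjecture. \emph{Publ. Math. IH\'ES}, 66:161--210, 1987.
\bibitem[Ni and Zhang(2016)]{NZ16} B.~Ni and Q.~Zhang. Stability of the Kalman filter for continuous time output error systems. \emph{Systems Control Lett.}, 94:172--180, 2016.
\bibitem[Perron(1930)]{Pe30} O.~Perron. Die Stabilit\"atsfrage bei Differentialgleichungen. \emph{Math. Z.}, 32:703--728, 1930.
\bibitem[Pilyugin(1999)]{Pi99} S.~Yu. Pilyugin. \emph{Shadowing in Dynamical Systems}. Lecture Notes in Math. 1706. Springer, 1999.
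\bibitem[Pilyugin and Tikhomirov(2010)]{PT10} S.~Yu. Pilyugin and S.~Tikhomirov. Lipschitz shadowing implies structural stability. \emph{Nonlinearity}, 23:2509--2515, 2010. arXiv:1010.3688.
\bibitem[Pliss(1977)]{Pl77} V.~A. Pliss. Bounded solutions of nonhomogeneous linear systems of differential equations. In \emph{Problems of the Asymptotic Theory of Nonlinear Oscillations}, pages 168--173. Kiev, 1977.
\bibitem[Rawlings et~al.(2026)]{RQM26} J.~B. Rawlings, T.~Quah, and M.~A. M\"uller. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925, 2026.
\bibitem[Robinson(1999)]{Ro99} C.~Robinson. \emph{Dynamical Systems: Stability, Symbolic Dynamics, and Chaos}. CRC Press, 2nd edition, 1999.
\bibitem[Ruelle(1979)]{Ru79} D.~Ruelle. Ergodic theory of differentiable dynamical systems. \emph{Publ. Math. IH\'ES}, 50:27--58, 1979.
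\bibitem[Sacker and Sell(1974)]{SS74} R.~J. Sacker and G.~R. Sell. Existence of dichotomies and invariant splittings for linear differential systems I. \emph{J. Differential Equations}, 15:429--458, 1974.
\bibitem[Schiller et~al.(2024)]{SGM24} J.~D. Schiller, L.~Gr\"une, and M.~A. M\"uller. Optimal state estimation: Turnpike analysis and performance results. arXiv:2409.14873, 2024.
\bibitem[Widman(1971)]{Wi71} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.
\end{thebibliography}
}

\section{Proofs}
\label{sec:proofs}

We use four published facts, none of which enters Proposition \ref{prop:main}. In the first three, $f$ is a $C^1$ diffeomorphism of a compact connected manifold $X$ without boundary. It is \emph{structurally stable} if every sufficiently $C^1$-close diffeomorphism is topologically conjugate to it. It is \emph{Anosov} if all of $X$ is a hyperbolic set.

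\begin{enumerate}
\item \citep{Ma77,Ma87} The map $f$ is structurally stable if and only if $B^+(x)+B^-(x)=T_xX$ for every $x$. Here $B^\pm(x)$ consists of the tangent vectors whose images under the derivative of $f^k$ tend to zero as $k\to\pm\infty$. See also \citet[Proposition 4]{PT10}.

\item \citep[Theorem 1]{PT10} The map $f$ is structurally stable if and only if it has Lipschitz shadowing: there is $c$ such that, for all small $\varepsilon$, every sequence on $\bbZ$ with defects less than $\varepsilon$ is uniformly within $c\varepsilon$ of an orbit.

\item \citep{Ma87,Ro99} The chain recurrent set of a structurally stable map is hyperbolic and is a finite disjoint union of compact transitive invariant sets. If it equals $X$, the map is therefore transitive Anosov. Anosov maps are structurally stable, and transitive ones are topologically mixing.

\item (Oseledets' theorem; see \citealp{Ru79}.) Let $\Phi_T=A_{T-1}\cdots A_0$, where $(A_k)$ is a stationary ergodic sequence of bounded matrices with bounded inverses. Almost surely the limit $\Lambda=\lim_T(\Phi_T'\Phi_T)^{1/(2T)}$ exists and is positive definite, and for every $\xi\ne0$, $|\Phi_T\xi|^{1/T}$ converges to the largest eigenvalue of $\Lambda$ whose eigenspace is not orthogonal to $\xi$.
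\end{enumerate}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:C3shadow}}]
We combine a compactness argument in the manner of \citet{SS74} with the usual fixed point proof of shadowing. The notation is that of Section \ref{sec:smoothtools}.

\emph{An adjoint estimate.} We claim that there is $c_3$ such that, along every path with sufficiently small defects,
\begin{equation}
\|\mu\|_\infty\le c_3\|\cL'\mu\|_\infty\qquad\text{whenever }\mu(0)\in\range\Pi
\label{eq:adj}
\end{equation}
Otherwise there are paths on $[0,T_i]$ whose largest defects tend to zero, and sequences $\mu_i$ with $\|\mu_i\|_\infty=|\mu_i(t_i)|=1$ and $\|\cL'\mu_i\|_\infty\to0$. Since $\mu_i(T_i)\to0$ and the $A_k$ are bounded, backward recursion shows that $T_i-t_i\to\infty$.

Pass to a subsequence on which $t_i$ is constant or tends to infinity. In the second case, shift time by $t_i$. Along a further subsequence the matrices and the $\mu_i$ converge pointwise. The limit of the $\mu_i$ is a nonzero bounded uncontrollable costate, and in the first case it satisfies $\Sigma_0\mu(0)=0$.

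The limiting matrices form a limit linearization. For a linear model this is immediate. For a time-invariant model, fix a finite window and consider the trajectory that starts at the path's first state in the window and uses the same inputs. Its distance from the path on that window tends to zero. By uniform continuity of the derivatives, its linearization, in nearby frames, has the same limit. A diagonal choice of growing windows gives the assertion. This contradicts C3 and proves \eqref{eq:adj}.

\emph{A right inverse.} Choose $\theta\in(0,1)$ with $c_3b(\theta^{-1}-1)\le\frac12$. Apply \eqref{eq:adj} to $\theta^{|k-j|}\mu(k)$ and use \eqref{eq:comm}. Absorbing the last term on the left gives
\[
|\mu(j)|\le2c_3\sum_k\theta^{|k-j|}|(\cL'\mu)(k)|
\]
Fix a unit vector $u$, taken in $\range\Pi$ if $j=0$. By the Hahn--Banach theorem, the functional $\cL'\mu\mapsto u'\mu(j)$ is represented by a sequence $\zeta$ with $|\zeta(k)|\le2c_3\theta^{|k-j|}$. Then $\cL\zeta$ equals $u$ at time $j$ and zero elsewhere. Doing this for an orthonormal basis at each $j$ defines a linear right inverse $\cR$ of $\cL$ with
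\[
|(\cR q)(k)|\le c_4\sum_j\theta^{|k-j|}|q(j)|
\]
Take $\rho=\theta$. The square roots of the weights in $\|\cdot\|_a$ at times $k$ and $j$ have ratio at most $\theta^{-|k-j|/2}$. By Young's convolution inequality, one constant $c_5$, independent of the path, bounds $\cR$ in $\|\cdot\|_\infty$ and in every $\|\cdot\|_a$.

\emph{The nonlinear equation.} Take any $\ox\in S$, and define
\begin{align*}
q(0)&:=\Pi(\ox-z(0)),&q(k+1)&:=\tilde f_k(0)\\
\cN(\zeta)(0)&:=0,&\cN(\zeta)(k+1)&:=\tilde f_k(\zeta(k))-\tilde f_k(0)-[A_k\ G_k]\zeta(k)
\end{align*}
with $q(0):=0$ on a manifold. Then $|q(k)|=p(k)$. The path $(z+\xi,w+\upsilon)$ is a feasible trajectory if $\cL\zeta=q+\cN(\zeta)$.

By equicontinuity, there is $r>0$ such that each $\cN(\zeta)(k+1)$ is Lipschitz in $\zeta(k)$ with constant $1/(2c_5)$ on $|\zeta(k)|\le r$. If $\|p\|_\infty\le r/(2c_5)$, the map $\zeta\mapsto\cR(q+\cN(\zeta))$ is a contraction of the ball $\|\zeta\|_\infty\le r$ into itself. Its fixed point satisfies $\|\zeta\|_\infty\le2c_5\|p\|_\infty$. Since the weights in $\|\cdot\|_a$ are nonincreasing in $k$, it also satisfies
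\[
\|\zeta\|_a\le c_5\|p\|_a+\tfrac12\|\zeta\|_a
\]
Finally, $\Delta(k)\le|\zeta(k)|$, and $\|p\|_a=\|p\|$ when $p$ vanishes before $a$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:peak}}]
Fix a trajectory, continued to all $k\ge0$. By Lemma \ref{lem:lin}, the solutions of \eqref{eq:kferr} satisfy $|e(T)|\le\gamma$ whenever $|e(0)|\le1$ and $|q(k)|^2+|v(k)|^2\le1$ for all $k$. In particular $|K_k|\le\gamma$.

Exponential stability follows by the argument of \citet{Pe30}. Let $\bar e$ solve the unforced equation from time $j$. As long as it is nonzero, put $\sigma_k:=\sum_{i=j}^k1/|\bar e(i)|$. Injecting $\bar e(i)/|\bar e(i)|$ into the state at each time $i\in[j,k]$ produces the response $\sigma_k\bar e(k)$. So $\sigma_k|\bar e(k)|\le\gamma$, which gives $\sigma_k-\sigma_{k-1}\ge\sigma_{k-1}/\gamma$. Therefore
\[
|\bar e(k)|\le\gamma(1+1/\gamma)^{-(k-j)}|\bar e(j)|
\]
Thus the Kalman filter of the linearization is RGES, with constants independent of the trajectory. By Proposition \ref{prop:main}, all the linearizations satisfy C2 with one constant $c_s$.

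Given $\mu$ with $\mu(0)\in\range\Pi$, solve $\cL\zeta_0=\mu$ by forward recursion. As a path of the linearization, $\zeta_0$ has defects $|\mu(k)|$ relative to the support through zero. Subtracting the feasible trajectory given by C2 leaves $\zeta$ with $\cL\zeta=\mu$ and $\|\zeta\|\le c_s\|\mu\|$. Since $\|\mu\|^2=\langle\zeta,\cL'\mu\rangle$,
\[
\|\mu\|\le c_s\|\cL'\mu\|
\]
This inequality passes to every limit linearization, first for finitely supported $\mu$ and then for square-summable $\mu$. The restriction $\mu(0)\in\range\Pi$ remains only in the one-sided case.

Let $\mu$ be a bounded uncontrollable costate, with $\Sigma_0\mu(0)=0$ in the one-sided case. Apply the inequality to $\tilde\mu(k)=\theta^{|k|}\mu(k)$. By \eqref{eq:comm}, $\|\tilde\mu\|\le c_sb(\theta^{-1}-1)\|\tilde\mu\|$. Taking $\theta$ close to $1$ gives $\mu=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:nominal}}]
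The one-sided part of C3 holds because $\Sigma_0=I$ and the $A_k$ are invertible. Suppose that a two-sided limit linearization $H_0$ has a nonzero bounded uncontrollable costate $\mu$. By invertibility, $\mu(k)\ne0$ for all $k$.

Let $\tau$ be the shift on matrix sequences. Let $\cB$ be the closure, under pointwise convergence, of
\[
\big\{\big(\tau^kH_0,\ \mu(k)/|\mu(k)|\big):k\in\bbZ\big\}
\]
This is a compact metrizable space. It is invariant under the continuous map
\[
(H,u)\mapsto\big(\tau H,\ (A_0')^{-1}u/|(A_0')^{-1}u|\big)
\]
where $A_0$ is taken from $H$.

By (d) and Lemma \ref{lem:lin}, $|M(T)|^2\le c\lambda^T$ along every trajectory. The model is time invariant, and $M(T)$ depends continuously on finitely many matrices. So the same bound holds for the Kalman filter started at time zero on any $H$ occurring in $\cB$.

\emph{A bound on $\cB$.} For such $H$, define $O_T\ge0$ by
\[
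\xi(0)'O_T\xi(0)=\min_\upsilon\sum_{k<T}\big(|\upsilon(k)|^2+|C_k\xi(k)|^2\big)\quad\text{subject to }\xi^+=A_k\xi+G_k\upsilon
\]
and put $J_T:=(I+O_T)^{-1}$. In the nominal case with prior error $e$, write the linear estimation problem in terms of the error $\xi=x-\chi$. It minimizes $|e-\xi(0)|^2+\xi(0)'O_T\xi(0)$. Its optimal value is $e'(I-J_T)e$, and its optimal error trajectory runs from $J_Te$ to $M(T)e$.

By \eqref{eq:innov}, $0\le J_T-J_{T+1}\le L^2c\lambda^TI$. Hence $J_T$ converges uniformly to a continuous function $J$ of $H$, and $0\le J_T-J\le c'\lambda^TI$.

On $H_0$, the quantity $\mu(k)'\xi(k)$ is constant along the optimal error trajectory. This gives $J_T\mu(0)=M(T)'\mu(T)\to0$, so $J\mu(0)=0$. The same holds for every shift of $H_0$. By continuity $Ju=0$ throughout $\cB$, and therefore
\begin{equation}
u'J_Tu\le c'\lambda^T\qquad\text{for all }(H,u)\in\cB
\label{eq:Jsmall}
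\end{equation}

\emph{A point that violates the bound.} Let $\varphi(H,u):=\log|(A_0')^{-1}u|$. Its average over the points with indices $-N,\dots,-1$ of the orbit defining $\cB$ is $N^{-1}\log(|\mu(0)|/|\mu(-N)|)$. The lower limit of these averages is nonnegative, because $\mu$ is bounded. A weak limit of the corresponding empirical measures is an invariant probability measure on $\cB$ for which the mean of $\varphi$ is nonnegative. Some ergodic component then has mean $\beta\ge0$.

Apply Birkhoff's theorem to $\varphi$, and Fact 4 to both $A_k$ and $(A_k')^{-1}$, and choose a point $(H,u)$ at which all three conclusions hold. Then $|(\Phi_T')^{-1}u|^{1/T}\to\exp\beta$. If $\Lambda$ is the limit matrix for $\Phi_T$, the limit matrix for $(\Phi_T')^{-1}$ is $\Lambda^{-1}$. So $u$ has a nonzero orthogonal projection $\xi$ onto the eigenspace of $\Lambda$ with eigenvalue $\exp(-\beta)\le1$. In particular, $|\Phi_k\xi|$ grows at most subexponentially. Taking $\upsilon=0$ in the definition of $O_T$ gives
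\[
\xi'J_T^{-1}\xi\le|\xi|^2+\sum_{k<T}|C_k\Phi_k\xi|^2\le\exp(o(T))
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Jsmall},
\[
|\xi|^4=(u'\xi)^2\le(u'J_Tu)(\xi'J_T^{-1}\xi)\le c'\lambda^T\exp(o(T))\to0
\]
This contradicts $\xi\ne0$, so C3 holds.
\end{proof}

\end{document}
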